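# Parameter-Space Symmetry in Fine-Tuning: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Different values of the parameters trained by LoRA, prefix tuning, or prompt tuning can give the same attention function. A recent paper determined the maximal symmetry groups of all three methods, with and without rotary positional encoding. We give a simpler proof of its three theorems at full strength. Appending a token to a one-token input reveals the ratio of the new token's weight to the old softmax normalizer. The numerator of this ratio identifies the LoRA queries, and the denominator leads to the prefix. Prompt tuning then takes one comparison of coefficients, under an explicit condition on the frozen weights that involves neither the prompt length nor the rotary matrix.

## 1 Introduction

A pretrained model is often adapted many times, and the results are then compared, interpolated, or merged. These operations act on parameters, while the object of interest is the function computed. It is therefore useful to know exactly when two adaptations compute the same function.

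**Parameter-Efficient Fine-Tuning.** Three common methods adapt attention while leaving its pretrained weights untouched. LoRA trains low-rank corrections to the projections (Hu et al., 2021), prefix tuning trains additional keys and values (Li & Liang, 2021), and prompt tuning trains additional input tokens (Lester et al., 2021). He et al. (2022) wrote a prefix-tuned head as a convex combination of attention to the data and attention to the prefix. We use the same splitting of a softmax average, but split off a data token.

**Symmetry of Parameter Space.** The generic symmetries of a fully trainable attention layer were found by Tran et al. (2025), and by Tran et al. (2026) in the presence of rotary encoding. Konda (2026) treats whole decoders. Le et al. (2024; 2025) prove identifiability for mixture-of-experts regression models derived from prefix tuning. The work closest to ours is Anonymous (2026), which we call the *source paper*. Its main result consists of three theorems that give the maximal symmetry groups of LoRA, prefix tuning, and prompt tuning. We know of no other earlier proof of these theorems.

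**Recovery from Short Inputs.** Bhattamishra et al. (2026) recover a head without a prefix by reading its values from one-token inputs and inverting a sigmoid on two-token inputs. Sarangi et al. (2026) use related probes for several heads and layers. The source paper also uses two tokens for LoRA, but turns to a separate argument with longer inputs for prefixes. Our starting point is that the two-token probe works in the presence of a prefix too, where it measures the softmax normalizer.

**Contribution.** We reprove the three theorems from one identity (Lemma A.1). The simplifications are as follows.

- *Prefix tuning.* The source paper pads the input with a variable number of zero tokens, compares coefficients in that number, localizes near the zero query, and solves a Vandermonde system of derivatives. Our identity gives the normalizer at every query at once, and one limit then recovers the keys and values together.
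- *Prompt tuning.* The source paper forms a vectorized rank test for each tuple of head permutations. It checks the test by comparing coefficients at specially constructed weights, then passes to generic weights through a product of minors. We expand one key matrix in the value matrices, which lets us compare coefficients at the given weights. The rank test, the special weights, and the minors all disappear.
- *LoRA.* The original proof is already short, so the gain here is smaller. Its separate identifiability lemma becomes one differentiation of the shared identity.

From the source paper we keep the separation of heads by the output matrix, the exponential sums of rotated keys, the reduction of prompts to prefixes, and the removal of finitely many subspaces of prompts. Section 2 fixes notation. Sections 3, 4, and 5 state the theorems under their original numbers, and Appendix A proves them without relying on any cited result.

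## 2 Preliminaries

**Multihead attention.** There are $n$ heads of dimension $d_h$, and tokens are row vectors of dimension $d=nd_h$. Head $i$ has weights $Q_i,K_i,V_i,O_i\in\mathbb R^{d\times d_h}$. Put $O_{\rm cat}=[O_1\mid\cdots\mid O_n]$ and $V_{\rm cat}=[V_1\mid\cdots\mid V_n]$.

Throughout, $R$ is an arbitrary fixed orthogonal $d_h\times d_h$ matrix and $R_t=R^t$. This covers rotary positional encoding (RoPE; Su et al., 2024) and, when $R=I$, standard attention (Vaswani et al., 2017). On an input $\mathbf x$ with rows $x_1,\dots,x_L$, the output $H_i$ of head $i$ has rows

$$
H_{u,i}=\frac{\sum_{v}e^{\ell_{uv,i}}\,x_vV_i}{\sum_{v}e^{\ell_{uv,i}}},
\qquad \ell_{uv,i}=x_uQ_iR_{u-v}K_i^\top x_v^\top .
\tag{1}
$$

Multihead attention (MHA) returns

$$
\sum_{i=1}^n H_iO_i^\top=[H_1\mid\cdots\mid H_n]\,O_{\rm cat}^\top .
\tag{2}
$$

**Parameter-space symmetry.** We write $f(\cdot;\theta)=f(\cdot;\bar\theta)$ when the two outputs coincide on all inputs of all lengths. A group acting on the parameter space $\Theta$ is a *symmetry group* if its action never changes the function. It is *maximal* if, outside some proper real algebraic variety $\mathcal E\subsetneq\Theta$, any two parameters with the same function lie in one orbit. The word *generic* means outside such a variety.

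**Remark.** The proper real algebraic varieties are the zero sets of nonzero real polynomials. They include the proper linear subspaces, and multiplying polynomials shows that they are closed under finite unions.

## 3 Low-rank adaptation

**Formulation in MHA.** For $T\in\{Q,V\}$, fix a pretrained matrix $T^0\in\mathbb R^{d\times d}$, a rank $1\le r_T\le d$, and a scalar $\gamma_T\ne0$. LoRA trains $\theta=(A_Q,B_Q,A_V,B_V)$ and sets

$$
T(\theta)=T^0+\gamma_TB_TA_T=[T_1(\theta)\mid\cdots\mid T_n(\theta)],
\qquad A_T\in\mathbb R^{r_T\times d},\quad B_T\in\mathbb R^{d\times r_T}.
$$

The function $f^{\rm LoRA}(\cdot;\theta)$ is MHA with weights $Q_i(\theta),K_i,V_i(\theta),O_i$, where $K_i$ and $O_i$ are frozen.

**Group action and symmetry characterization.** An element $g=(G_Q,G_V)$ of $G_{\rm LoRA}=\mathrm{GL}(r_Q)\times\mathrm{GL}(r_V)$ acts by

$$
g\theta=(G_QA_Q,\;B_QG_Q^{-1},\;G_VA_V,\;B_VG_V^{-1}).
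$$

**Theorem 3.1 (LoRA).** *This action never changes $f^{\rm LoRA}$. Let every $K_i$ have rank $d_h$ and let $O_{\rm cat}$ be invertible. If all factors of $\theta$ and $\bar\theta$ have full rank and every $V_i(\theta)$ is nonzero, then*

$$
f^{\rm LoRA}(\cdot;\theta)=f^{\rm LoRA}(\cdot;\bar\theta)
\iff \bar\theta=g\theta\ \text{ for exactly one } g\in G_{\rm LoRA}.
$$

*In particular, $G_{\rm LoRA}$ is maximal for every $R$.*

## 4 Prefix tuning

**Formulation in MHA.** All attention weights are frozen, and the parameter is $\theta=(C_i,D_i)_{i=1}^n$ with $C_i,D_i\in\mathbb R^{p\times d_h}$ and $p\ge1$. The rows $C_{r,i}$ and $D_{r,i}$ are an extra key and value for head $i$, placed at position $t_r=r-p$. Define the *prefix pairs*

$$
(a_{r,i},b_{r,i})=(C_{r,i}R_{t_r},\,D_{r,i}),
$$

and call $a_{r,i}$ a *rotated key*. Token $u$ gives entry $r$ the score $x_uQ_iR_{u-t_r}C_{r,i}^\top=x_uQ_iR_ua_{r,i}^\top$. The function $f^{\rm pre}(\cdot;\theta)$ is therefore Equation (2) with head outputs

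$$
H_{u,i}=\frac{\sum_{r}e^{x_uQ_iR_ua_{r,i}^\top}\,b_{r,i}+\sum_ve^{\ell_{uv,i}}\,x_vV_i}
{\sum_{r}e^{x_uQ_iR_ua_{r,i}^\top}+\sum_ve^{\ell_{uv,i}}}.
\tag{3}
$$

**Group action and symmetry characterization.** The prefix pairs are linear coordinates on the parameter space. An element $g=(\tau_1,\dots,\tau_n)\in(S_p)^n$ acts by reordering them: in head $i$, the new pair $r$ is the old pair $s=\tau_i^{-1}(r)$. In the original coordinates, the new rows are $C_{s,i}R_{t_s-t_r}$ and $D_{s,i}$.

**Theorem 4.1 (Prefix tuning).** *This action never changes $f^{\rm pre}$. Let every $Q_i$ have rank $d_h$, let every $V_i$ be nonzero, and let $O_{\rm cat}$ be invertible. If no head of $\theta$ has two equal rotated keys, then for every $\bar\theta$,*

$$
f^{\rm pre}(\cdot;\theta)=f^{\rm pre}(\cdot;\bar\theta)
\iff \bar\theta=g\theta\ \text{ for exactly one } g\in(S_p)^n.
$$

*In particular, $(S_p)^n$ is maximal for every $R$.*

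## 5 Prompt tuning

**Formulation in MHA.** The parameter is a matrix $Z\in\mathbb R^{p\times d}$. Its rows $z_1,\dots,z_p$ are placed before the data, at positions $t_1,\dots,t_p$, and only the outputs at the data positions are kept. The prompt affects those outputs through its keys and values alone, so

$$
f^{\rm prompt}(\mathbf x;Z)=f^{\rm pre}\big(\mathbf x;(ZK_i,ZV_i)_{i=1}^n\big).
\tag{4}
$$

The prefix pairs of head $i$ are thus $(z_rK_iR_{t_r},\,z_rV_i)$.

**Group action and symmetry characterization.** For $\tau\in S_p$, let $P_\tau Z$ be the matrix whose row $r$ is $z_{\tau^{-1}(r)}$. The relevant subgroup is

$$
H_R=\{\tau\in S_p: R_{t_{\tau^{-1}(r)}}=R_{t_r}\text{ for all }r\}.
$$

We impose two conditions on the frozen weights.

- **(G1)** Every $Q_i$ has rank $d_h$, every $K_i$ is nonzero, and $O_{\rm cat}$ is invertible.
- **(G2)** Any $n$ of the $n+1$ matrices $K_1,V_1,\dots,V_n$, placed side by side, form an invertible matrix.

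These conditions are generic. They ask for the nonvanishing of $\det(Q_i^\top Q_i)$, of $\|K_i\|_F^2$, and of $n+2$ determinants, each taken of a matrix of independent variables.

**Theorem 5.1 (Prompt tuning).** *The action of $H_R$ never changes $f^{\rm prompt}$. For all frozen weights satisfying (G1) and (G2), and hence for generic frozen weights, there is a finite union $\mathcal E_R$ of proper linear subspaces of $\mathbb R^{p\times d}$ such that, for $Z\notin\mathcal E_R$ and every $\bar Z$,*

$$
f^{\rm prompt}(\cdot;Z)=f^{\rm prompt}(\cdot;\bar Z)
\iff \bar Z=P_\tau Z\ \text{ for some }\tau\in H_R.
$$

*In particular, $H_R$ is maximal. It equals $S_p$ when $R=I$, and it is trivial when $R_a\ne I$ for all integers $0<|a|\le p-1$.*

The role of (G2) is to tie the heads together: it makes the keys of the first head depend on the values of every head.

## 6 Conclusion

The three symmetry theorems follow from the effect of one appended token, one limit of an exponential sum, and linear algebra. The proof also shows that agreement on inputs of length at most two is enough in each theorem. For prompt tuning, it gives one explicit generic set of frozen weights that serves all prompt lengths and all rotary matrices.

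## A Appendix

### A.1 Appending one token

In each theorem $O_{\rm cat}$ is frozen and invertible. By Equation (2), equal MHA functions therefore have equal outputs in every head. We fix a head, drop its index, and allow $p=0$ in Equation (3) so that Equation (1) is included. Bars mark the quantities belonging to a second parameter.

Let $h(x)$ be the head's output on the one-token input $[x]$, and let $h(x,y)$ be its first output row on $[x;y]$. The normalizer of $h(x)$ and the weight given to the appended token are

$$
m(x)=e^{xQK^\top x^\top}+\sum_{r=1}^pe^{xQRa_r^\top},
\qquad w(x,y)=e^{xQR^{-1}K^\top y^\top}.
$$

**Lemma A.1 (The outputs determine $w/m$).** *Suppose that two heads share a value matrix $V\neq0$ and agree on inputs of length at most two. Then for each $x$ there is a nonempty open set of $y$ on which*

$$
\frac{w(x,y)}{m(x)}=\frac{\bar w(x,y)}{\bar m(x)}.
\tag{5}
$$

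*Proof.* Appending $y$ adds one term to the numerator and one to the denominator of Equation (3), so $h(x,y)=\big(m\,h(x)+w\,yV\big)/(m+w)$. Equivalently,

$$
h(x,y)-yV=\frac{h(x)-yV}{1+w/m}.
$$

The outputs thus determine $w/m$ whenever $yV\ne h(x)$. These $y$ form an open set, which is nonempty because $V\ne0$. ∎

### A.2 LoRA

*Proof of Theorem 3.1.* The action fixes both products $B_TA_T$, so it fixes the function.

Conversely, suppose the functions agree, and fix a head with adapted matrices $Q,V$ and $\bar Q,\bar V$. Since $h(x)=xV$, we have $\bar V=V\ne0$, and Lemma A.1 applies. Taking logarithms in Equation (5) and differentiating in $y$ gives

$$
xQR^{-1}K^\top=x\bar QR^{-1}K^\top\qquad\text{for all }x.
$$

The matrix $R^{-1}K^\top$ has full row rank, so $Q=\bar Q$. This holds in every head and $\gamma_T\ne0$, so $B_TA_T=\bar B_T\bar A_T$ for both $T$.

What remains is the standard uniqueness of a full rank factorization (see Piziak & Odell, 1999), which we verify. Drop $T$, take a left inverse $\bar B^+$ of $\bar B$, and put $G=\bar B^+B$. Then $GA=\bar A$, which has rank $r$, so $G$ is invertible. As $A$ has full row rank, it can be cancelled on the right. Hence $GA=\bar A$ determines $G$, and $\bar BGA=BA$ gives $\bar B=BG^{-1}$.

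For maximality, take $\mathcal E$ to be the zero set of

$$
\prod_T\det(A_TA_T^\top)\det(B_T^\top B_T)\,\prod_i\|V_i(\theta)\|_F^2 .
$$

No factor is the zero polynomial, because $r_T\le d$ and $V_i(\theta)$ is nonconstant. ∎

### A.3 Prefix tuning

*Proof of Theorem 4.1.* The action only reorders the sums over $r$ in Equation (3), so it fixes the function.

Conversely, suppose the functions agree, and fix a head. The weight $w$ involves only frozen matrices, so Lemma A.1 gives $m(x)=\bar m(x)$ for every $x$. The numerators $m(x)h(x)$ and $\bar m(x)\bar h(x)$ then agree as well. Subtract the frozen contribution of the token $x$ from both equalities. Since $Q$ has rank $d_h$, the vector $q=xQR$ is arbitrary, and we obtain

$$
\sum_re^{qa_r^\top}(1,b_r)=\sum_re^{q\bar a_r^\top}(1,\bar b_r)
\qquad\text{for all }q\in\mathbb R^{1\times d_h}.
$$

Collecting equal keys turns this into a finite sum

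$$
\sum_ae^{qa^\top}c(a)=0,
\qquad c(a)=\sum_{r:\,a_r=a}(1,b_r)-\sum_{r:\,\bar a_r=a}(1,\bar b_r).
\tag{6}
$$

The classical dominant-term argument shows that $c=0$. Otherwise, let $a_*$ have the largest Euclidean norm in the support of $c$. Every other $a$ in the support satisfies

$$
2a_*a^\top=\|a_*\|^2+\|a\|^2-\|a_*-a\|^2<2\|a_*\|^2 .
$$

Put $q=\lambda a_*$ in Equation (6), divide by $e^{\lambda\|a_*\|^2}$, and let $\lambda\to\infty$. This leaves $c(a_*)=0$, a contradiction.

The $a_r$ are distinct, so $c(a_r)=0$ says that exactly one barred key equals $a_r$ and that its value is $b_r$. The $p$ barred pairs are therefore a reordering of the $p$ unbarred pairs, by a unique permutation. Applying this in every head gives the unique $g$.

For maximality, the excluded parameters form the finite union of the proper subspaces $\{a_{r,i}=a_{s,i}\}$ with $r\ne s$. ∎

### A.4 Prompt tuning

*Proof of Theorem 5.1.* A permutation in $H_R$ reorders the pairs $(z_rK_iR_{t_r},z_rV_i)$ in every head, so it fixes the function. The two special cases of $H_R$ hold because $R_{t_r}=R_{t_s}$ means $R_{r-s}=I$. It remains to construct $\mathcal E_R$ and prove the converse.

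**Coordinates.** By (G2), $V_{\rm cat}$ is invertible, so we can write

$$
K_1=V_1W_1+\dots+V_nW_n,\qquad W_j\in\mathbb R^{d_h\times d_h}.
\tag{7}
$$

Replacing the block $V_j$ of $V_{\rm cat}$ by $K_1$ multiplies the determinant by $\det W_j$, so (G2) also makes each $W_j$ invertible. The $pn$ vectors $u_{s,j}=z_sV_jW_j$ are therefore independent linear coordinates on the space of prompts.

**The exceptional set.** Consider the following finite list of linear equations in $Z$:

$$
z_rK_iR_{t_r}=z_sK_iR_{t_s}\qquad(i\in[n],\ r\ne s),
\tag{8}
$$

$$
\sum_{j=1}^nu_{s_j,j}\,R_{t_r}=\sum_{j=1}^nu_{s_1,j}\,R_{t_{s_1}}
\qquad(r,s_1,\dots,s_n\in[p]).
\tag{9}
$$

Let $\mathcal E_R$ be the union of the solution spaces of those equations that do not hold identically. Each of these spaces is a proper subspace. Every instance of Equation (8) is included, because $K_i\ne0$.

**Comparison of coefficients.** Let $Z\notin\mathcal E_R$, and let $\bar Z$ give the same function. The rotated keys of $Z$ are distinct in each head, so Equation (4) and Theorem 4.1 supply permutations $\tau_1,\dots,\tau_n$. For each $r$, writing $s_j=\tau_j^{-1}(r)$, they satisfy

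$$
\bar z_rV_j=z_{s_j}V_j,\qquad
\bar z_rK_jR_{t_r}=z_{s_j}K_jR_{t_{s_j}}\qquad(j\in[n]).
\tag{10}
$$

Equation (7) and the value equations give $\bar z_rK_1=\sum_ju_{s_j,j}$ and $z_{s_1}K_1=\sum_ju_{s_1,j}$. The key equation of the first head is thus exactly Equation (9). Since $Z\notin\mathcal E_R$ satisfies it, this equation holds identically.

Now compare the coefficients of the coordinate $u_{s_1,j}$. On the right, the coefficient is $R_{t_{s_1}}\neq0$. On the left, it is $R_{t_r}$ if $s_j=s_1$ and zero otherwise. Hence $s_j=s_1$ for all $j$, and $R_{t_{s_1}}=R_{t_r}$. As $r$ was arbitrary, all the $\tau_j$ equal a single $\tau\in H_R$.

The value equations now read $\bar ZV_{\rm cat}=P_\tau ZV_{\rm cat}$, so $\bar Z=P_\tau Z$. ∎

**Remark.** The weights admitted by the source paper's rank test are also covered. That test says that, for every tuple other than $(\tau,\dots,\tau)$ with $\tau\in H_R$, the prompts $Z$ for which some $\bar Z$ satisfies Equation (10) for all $r$ form a proper subspace. Suppose this and the invertibility of $V_{\rm cat}$ are assumed in place of (G2). Use those subspaces in $\mathcal E_R$ instead of the ones from Equation (9), and the proof passes directly from Equation (10) to its last sentence.
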